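# Strictness and Isolation of Minimizers of the Sparsity Regularized Huber Loss

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when, and by how much, the minimizers of the Huber loss with an $\ell_0$ penalty are strict. We correct a published sufficient condition and characterize the $M\times N$ matrices for which every global minimizer is strict. Our main result makes strictness global and quantitative. Perturb an arbitrary matrix by Gaussian noise of size $\tau$. Then, unless exact interpolation is optimal, the global minimizer is almost surely unique. With high probability it beats the other supports by a relative margin of order $\tau/(M^4\sqrt{\log N})$, and the loss grows quadratically on its own support. The bound is uniform in the data, the penalty and the Huber threshold. Its dependence on $\tau$ and $N$ is optimal. It extends to least squares and to least absolute deviations.

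**Keywords** Huber loss function · L0-norm · Strict minimizer · Global minimizer · Uniqueness · Smoothed analysis

**Mathematics Subject Classification** 15A29 · 62J05 · 90C26 · 90C31

## 1 Introduction

A sparse approximate solution of a linear system with contaminated data can be defined by minimizing the Huber loss [2] of the residual plus a multiple of the number of nonzero coefficients. Such a definition is useful when it singles out one vector, and when vectors with nearly the same objective value resemble that vector. Neither property is automatic: the Huber loss has affine pieces, and exponentially many supports compete.

For least squares, Nikolova [3] proved that a local minimizer is strict exactly when the columns on its support are independent. She also showed that global minimizers are strict, and that for generic matrices and data the global minimizer is unique once the penalty excludes interpolation. Essafri, Calatroni and Soubies [5] extended the two strictness results to strictly convex, twice differentiable losses. Akkaya and Pınar took up the Huber loss in [1] and least absolute deviations in [4]. Their strictness theorems [1, Theorems 5.1, 5.3 and 6.3] are our starting point.

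These results are qualitative. Explicit conditions for a unique, well separated solution appear in [6,7], but they rest on restricted isometry or restricted strong convexity. We make no such assumption. Instead, following the smoothed analysis of Spielman and Teng [11], we add a small random perturbation to an arbitrary matrix.

Our model is the isolation lemma of Mulmuley, Vazirani and Vazirani [12] and the winner gap of Beier and Vöcking [13]. From them we take the idea of comparing the best solutions with and without a given variable. Those results concern random linear objectives, as does the qualitative theory of generic quadratic growth [19]. Here the randomness enters nonlinearly, so other tools are needed.

The paper makes the following contributions.

- After the preliminaries of Sect. 2, we give an exact test for strictness in Sect. 3. Theorems 5.3 and 6.3 of [1] turn out to need an additional hypothesis.
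- In Sect. 4 we find the weakest hypothesis on the matrix that makes those theorems true. Under it, their restriction on the residuals can be dropped.
- In Sect. 5 we prove the main result, Theorem 5.1. It replaces strictness in an unspecified neighborhood by uniqueness and an explicit growth inequality on all of $\mathbb R^N$. We show that the probability bound is sharp for fixed $M$. We also bound the nonzero entries from below independently of the penalty.
- In Sect. 6 we transfer the inequality to least squares and least absolute deviations. To our knowledge it is new for these losses too.

## 2 Preliminaries

We keep the notation of [1]. Let $2\le M<N$, let $A\in\mathbb R^{M\times N}$ have rank $M$ and nonzero columns $a_j$, and let $d\in\mathbb R^M$ and $\beta,\gamma>0$. Put

$$\psi(t)=\begin{cases}t^2/(2\gamma),&|t|<\gamma,\\ |t|-\gamma/2,&|t|\ge\gamma,\end{cases}\qquad H(r)=\sum_{i=1}^M\psi(r[i]),$$

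$$r(u)=Au-d,\qquad \Psi(u)=H(r(u)),\qquad \mathcal F_d(u)=\Psi(u)+\beta\|u\|_0 .$$

The support of $u$ is $\sigma(u)$, and $K_\omega=\{u:\sigma(u)\subseteq\omega\}$. The submatrix with columns in $\omega$ is $A_\omega$, and $A_{I,\omega}$ keeps only its rows in $I$. The Euclidean norm is $\|\cdot\|$, and $\psi^{-1}$ is the inverse of $\psi$ on $[0,\infty)$. Finally,

$$\mathbb B_\gamma=\{u:|r(u)[i]|\ne\gamma\text{ for all }i\}.$$

We use three elementary facts; compare [1,3].

1. Since $H$ is coercive, $\Psi$ attains its minimum on each $K_\omega$. Hence $\mathcal F^*:=\min\mathcal F_d$ exists. Moreover $\mathcal F^*\le M\beta$, because $A$ has rank $M$.
2. A vector $\hat u$ is a local minimizer exactly when it minimizes $\Psi$ on $K_{\sigma(\hat u)}$, and it is strict exactly when it is the only minimizer there. Indeed, near $\hat u$ the support cannot shrink, and enlarging it costs at least $\beta$.
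3. The columns on the support of a global minimizer are independent. Otherwise a move along their kernel would remove an entry without changing $\Psi$.

The next lemma is proved in the Appendix. Part (iv) is the key to quadratic growth.

**Lemma 2.1** *Let $Q(r)=\langle\nabla H(r),r\rangle$.*

*(i) $H(r)\ge\psi(\|r\|)$. For $\lambda\ge1$ and $b\ge 0$, we have $H(\lambda r)\ge\lambda H(r)$ and $\psi^{-1}(\lambda b)\le\lambda\psi^{-1}(b)$.*

*(ii) $Q=H+\frac\gamma2\|\nabla H\|^2$, $\;H\le Q\le2H$, and $\|\nabla H(r)\|\,\|r\|\le2\sqrt M\,H(r)$.*

*(iii) $\frac\gamma2\|\nabla H(r')-\nabla H(r)\|^2\le H(r')-H(r)-\langle\nabla H(r),r'-r\rangle\le\frac1{2\gamma}\|r'-r\|^2$.*

*(iv) For $r\ne0$, the function $f_r(t)=1/H(r/t)$, with $f_r(0)=0$, is convex on $\mathbb R$. Also $f_r'(1)=Q(r)/H(r)^2$.*

The following example shows what can go wrong.

**Example 2.1** Let $\gamma=1$, $\beta=20$ and

$$A=\begin{bmatrix}1&1&0\\1&0&1\end{bmatrix},\qquad d=\begin{bmatrix}100\\90\end{bmatrix}.$$

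Then $\mathcal F_d(t,0,0)=29$ for $91\le t\le99$, and this is the least value on the support $\{1\}$. The supports $\emptyset,\{2\},\{3\}$ give at least $189$, $109.5$ and $119.5$. Larger supports give at least $40$.

Thus $(95,0,0)$ is a global minimizer in $\mathbb B_\gamma$ with independent support columns, and it is not strict. So the strictness assertions of [1, Theorems 5.3 and 6.3] fail as stated. They rely on [1, Theorem 5.2], whose proof omits the case of a linear objective that is constant on its feasible set.

## 3 (Local) Strict Minimizers

The correct pointwise test follows from the piecewise structure of Huber regression, which is classical [8,9]. We include the short proof.

**Theorem 3.1** (Strict Minimizers I) *Let $\hat u$ be a local minimizer of $\mathcal F_d$, with $\hat\sigma=\sigma(\hat u)$ and $r=r(\hat u)$. Set $I=\{i:|r[i]|<\gamma\}$ and $T=\{i:|r[i]|=\gamma\}$. Then $\hat u$ is strict if and only if $v=0$ is the only $v\in K_{\hat\sigma}$ with*

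$$(Av)[i]=0\quad(i\in I),\qquad r[i]\,(Av)[i]\ge0\quad(i\in T).\tag{1}$$

*For $\hat u\in\mathbb B_\gamma$, this means $\operatorname{rank}(A_{I,\hat\sigma})=|\hat\sigma|$.*

*Proof* Let $v\in K_{\hat\sigma}$ and $z=Av$. Since $\langle\nabla H(r),z\rangle=0$,

$$\Psi(\hat u+tv)-\Psi(\hat u)=\sum_i\big(\psi(r[i]+tz[i])-\psi(r[i])-t\psi'(r[i])z[i]\big).$$

Each term is nonnegative. It vanishes exactly when $\psi$ is affine between $r[i]$ and $r[i]+tz[i]$. For small $t>0$, all terms therefore vanish exactly when (1) holds. The minimizers of $\Psi$ on $K_{\hat\sigma}$ form a convex set, so the claim follows. □

## 4 Global Minimizers

We first bound the entries of global minimizers. We then decide for which matrices all global minimizers are strict.

### 4.1 Necessary Conditions

**Lemma 4.1** *Suppose that $\partial_j\Psi(u)=0$ and $\Psi(u-u[j]e_j)-\Psi(u)\ge\alpha>0$. Then*

$$|u[j]|\ge\max\Big\{\frac{\alpha}{\|a_j\|_1},\frac{\sqrt{2\alpha\gamma}}{\|a_j\|}\Big\}\ge\frac{\psi^{-1}(\alpha)}{2\sqrt M\,\|a_j\|}.$$

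*Proof* The function $\psi$ is 1-Lipschitz, so $\alpha\le|u[j]|\,\|a_j\|_1$. Lemma 2.1(iii) gives $\alpha\le u[j]^2\|a_j\|^2/(2\gamma)$. Finally, $\psi^{-1}(\alpha)\le\max\{\sqrt{2\alpha\gamma},2\alpha\}$ and $\|a_j\|_1\le\sqrt M\|a_j\|$. □

For a global minimizer, the lemma applies on the support with $\alpha=\beta$. The first bound slightly sharpens [1, Theorem 6.1]. The second is the familiar bound for smooth losses [3,17].

**Lemma 4.2** *If $\max_j\|a_j\|\le R$ and $\hat u\ne0$ is a global minimizer, then*

$$\|\hat u\|_\infty\ge D:=\frac{\|d\|}{2M^{3/2}R}.$$

*Proof* Let $k=\|\hat u\|_0$. We have $\Psi(\hat u)\le(M-k)\beta$ and $k\beta\le\Psi(0)-\Psi(\hat u)$. Eliminating $\beta$ gives $\Psi(0)-\Psi(\hat u)\ge(k/M)\Psi(0)$. Convexity and Lemma 2.1(ii) give

$$\Psi(0)-\Psi(\hat u)\le\|\nabla H(d)\|\,\|A\hat u\|\le\frac{2\sqrt M\,\Psi(0)}{\|d\|}\,kR\|\hat u\|_\infty .$$

Comparing the two bounds proves the claim. □

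### 4.2 Matrices Whose Global Minimizers Are Always Strict

**Definition 4.1** The matrix $A$ is *flat* if there are a set $\omega$, a nonzero $z\in\operatorname{range}(A_\omega)$ and a vector $\nu\in[-1,1]^M$ such that $A_\omega^T\nu=0$ and $|\nu[i]|=1$ whenever $z[i]\ne0$.

This is a condition on how subspaces meet the faces of a cube. Conditions of the same kind govern uniqueness for polyhedral penalties [10].

**Theorem 4.1** (Strict Minimizers II) *For each $\gamma>0$, the following are equivalent.*

*(i) $A$ is not flat.*

*(ii) For all $d$ and $\beta$, every local minimizer with independent support columns is strict.*

*(iii) For all $d$ and $\beta$, every global minimizer is strict.*

*(iv) For almost all $(d,\beta)$, every global minimizer in $\mathbb B_\gamma$ is strict.*

*Proof* If (ii) fails at $\hat u$, take $v\neq0$ satisfying (1). Then $\omega=\sigma(\hat u)$, $z=Av$ and $\nu=\nabla H(r(\hat u))$ show that $A$ is flat. Thus (i) implies (ii). The implications (ii)⇒(iii)⇒(iv) are immediate.

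Now let $A$ be flat; we show that (iv) fails. Passing to a basis of its range, we may assume that $A_\omega$ has $k$ independent columns. Write $z=Av$ with $v\in K_\omega$. Let $I=\{i:|\nu[i]|<1\}$. Define $r^0=\gamma\nu$ on $I$ and $r^0=2\gamma\nu$ off $I$, so that $\nabla H(r^0)=\nu$.

Choose $\bar u\in K_\omega$ such that $A\bar u$ avoids each of the finitely many subspaces $\operatorname{range}(A_{\omega'})\ne\operatorname{range}(A_\omega)$ with $|\omega'|\le k$. For $\delta\in\mathbb R^M$, decompose $\delta_I=(Aw)_I+y$, where $w\in K_\omega$ and $y\in\ker A_{I,\omega}^T$ depend linearly on $\delta$. Set

$$d=tA\bar u-r^0+\delta,\qquad \hat u=t\bar u+w .$$

The residual $r=r^0+Aw-\delta$ of $\hat u$ does not depend on $t$, and $r_I=r^0_I-y$. For $\delta$ in a small ball, we have $|r[i]|<\gamma$ on $I$, $\nu[i]r[i]>\gamma$ off $I$, and $H(r)<H(r^0)+1$. Consequently

$$A_\omega^T\nabla H(r)=A_\omega^T\nu-\gamma^{-1}A_{I,\omega}^Ty=0 .$$

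Hence $\hat u\in\mathbb B_\gamma$ minimizes $\Psi$ on $K_\omega$. Since $z_I=0$, so does $\hat u+\varepsilon v$ for small $\varepsilon$.

Let $H(r^0)+1<\beta<H(r^0)+2$. These minimizers then have value at most $H(r)+k\beta<(k+1)\beta$, so no support of size above $k$ does better. A support with the same range as $A_\omega$ does not do better either. On each remaining support the minimum of $\Psi$ tends to infinity with $t$, uniformly in $\delta$.

For a fixed large $t$, the vector $\hat u$ is therefore a non-strict global minimizer. This holds on an open set of pairs $(d,\beta)$. □

**Remark 4.1** Flat matrices lie in a proper algebraic subset of $\mathbb R^{M\times N}$. To see this, append the row $\sum_{i\notin I}\nu[i]A_{\{i\},\omega}$ to $A_{I,\omega}$. The resulting matrix has the left null vector $(\nu_I,1)$ and the right null vector $v_\omega$, so it is rank deficient. It is also the image of $A$ under one of finitely many surjective linear maps.

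**Remark 4.2** Nevertheless, every matrix of rank $M$ with entries $\pm1$ is flat. If $M$ is even, let $z$ be a column. If $M$ is odd, take independent columns $a,a'$. The supports of $(a+a')/2$ and $(a-a')/2$ partition the rows, so one of these vectors, $z$, has a support of even size. In both cases take $\nu=z$ on half of the support of $z$, $\nu=-z$ on the other half, and $\nu=0$ elsewhere.

## 5 Global Minimizers for Perturbed Matrices

By Remark 4.1, almost every perturbation of $A$ makes all global minimizers strict. A union bound over supports and sign patterns would certify only an exponentially small margin. We now show that the margin is far larger.

### 5.1 The Main Theorem

Put $\rho(\hat u,\hat u)=0$, and for $u\neq\hat u$ define

$$\rho(u,\hat u)=\begin{cases}1,&\sigma(u)\ne\sigma(\hat u),\\ \min\{1,\|u-\hat u\|_\infty/\|\hat u\|_\infty\},&\sigma(u)=\sigma(\hat u).\end{cases}$$

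**Definition 5.1** A global minimizer $\hat u$ is *$\kappa$-strict* if

$$\mathcal F_d(u)-\mathcal F_d(\hat u)\ge\kappa\,\min\{\Psi(u),\Psi(\hat u)\}\,\rho(u,\hat u)^2\qquad\text{for all }u\in\mathbb R^N.\tag{2}$$

From now on, $d\ne0$ and $\bar A\in\mathbb R^{M\times N}$ are arbitrary, $\tau>0$, and

$$A=\bar A+\tau G,$$

where the columns $g_j$ of $G$ are independent standard Gaussian vectors. The events concerning minimizers below are semialgebraic, hence measurable.

Almost surely, any $M$ of the vectors $a_1,\dots,a_N,d$ are linearly independent, and we assume this throughout. Then $\Psi(u)>0$ whenever $\|u\|_0<M$. Each support of size $M$ carries one solution of $Au=d$, which we call an *interpolant*. All interpolants have the value $M\beta$, which is why the right side of (2) must vanish with the loss.

**Theorem 5.1** (Strict Minimizers III) *There is an absolute constant $C$ such that, for all $\bar A$, all $d\neq0$ and all $\beta,\gamma,\tau,\kappa,R>0$,*

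$$\mathbb P\Big(\max_j\|a_j\|\le R\text{ and some global minimizer is not }\kappa\text{-strict}\Big)\le C\kappa M^4\Big(1+\frac{R\sqrt{\log N}}{\tau}\Big).\tag{3}$$

*Moreover, almost surely one of the following holds.*

*(a) $\mathcal F^*<M\beta$, and the global minimizer is unique.*

*(b) $\mathcal F^*=M\beta$, and the global minimizers are the interpolants, together with $0$ if $\Psi(0)=M\beta$.*

Case (a) applies, for instance, when $\beta>\Psi(0)/M$. It also applies when $\beta$ exceeds one of the thresholds $\beta_K$ constructed in [1, Proposition 6.2].

For a concrete reading of (3), let $0<\delta<1$, let the columns of $\bar A$ have norm at most one, and let $\tau(\sqrt M+\sqrt{2\log(N/\delta)})\le1$. Gaussian concentration allows $R=2$. Thus (2) holds with probability at least $1-2\delta$, for $\kappa$ of order $\delta\tau/(M^4\sqrt{\log N})$.

To prepare the proof, define

$$c_j=\min\{\mathcal F_d(u):u[j]=0\}.$$

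This number does not depend on $a_j$. If $\mathcal F^*<c_j$, then $j$ belongs to the support of every global minimizer. Hence

$$\sum_{j=1}^N\mathbf 1\{\mathcal F^*<c_j\}\le M.\tag{4}$$

This count will spare us a factor $N$ when we sum over the columns.

We may assume that $\kappa\le2^{-10}/M$, since otherwise (3) is trivial for large $C$. Consider three events. Each includes the condition $\max_j\|a_j\|\le R$.

- $\mathcal E_1$: there are a global minimizer $\hat u$ and $j\in\sigma(\hat u)$ with $c_j<\mathcal F^*+\kappa\Psi(\hat u)$.
- $\mathcal E_2$: (2) fails for a global minimizer $\hat u$ and some $u$ with $\sigma(u)\not\subseteq\sigma(\hat u)$.
- $\mathcal E_3$: (2) fails for a global minimizer $\hat u$ and some $u$ with $\sigma(u)=\sigma(\hat u)$.

A failure with $\sigma(u)\subsetneq\sigma(\hat u)$ implies $\mathcal E_1$. So the three events cover the event in (3).

### 5.2 Separation from Other Supports

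We need to know how much Gaussian mass a union of balls gains when each ball is dilated about its center. The proof of the next lemma, given in the Appendix, adapts the star-shaped cell argument used for parallel sets, which goes back to Kneser [14]. See [15,16] for related Gaussian estimates.

**Lemma 5.1** *Let $\|\cdot\|_*$ be a norm on $\mathbb R^M$. For any family of centers $x_i$ and radii $\ell_i>0$, put $O_t=\bigcup_i\{x:\|x-x_i\|_*<t\ell_i\}$. Let $0<t_0<t_1$, and suppose that each ball of $O_{t_1}$ lies within Euclidean distance $L$ of its center. If $X=m+\tau g$ with $g$ standard Gaussian, then*

$$\mathbb P(X\in O_{t_1}\setminus O_{t_0})\le\log\frac{t_1}{t_0}\;\mathbb E\Big[\mathbf 1\{X\in O_{t_1}\}\Big(M+\frac{L\|g\|}\tau\Big)\Big].$$

**Proposition 5.1** *$\mathbb P(\mathcal E_1\cup\mathcal E_2)$ satisfies a bound of the form (3).*

*Proof* Put $L=8M^{3/2}R$ and $\lambda=1/(1-\kappa)$. Then $\lambda\le2$ and $\log\lambda\le2\kappa$.

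Fix $j$ and $1\le k<M$, and condition on all columns except $a_j$. Let $b=c_j-k\beta$. If $b\le0$, let $O_t^{j,k}$ be empty. Otherwise, let it consist of the $a\in\mathbb R^M$ for which some $w$ satisfies

$$\|w\|_0\le k,\qquad |w[j]|\ge\frac{2\psi^{-1}(b)}L,\qquad H\Big(\frac{w[j]a+\sum_{i\ne j}w[i]a_i-d}{t}\Big)<b.\tag{5}$$

This set is a union of balls of radii $t/|w[j]|$ for the norm whose open unit ball is $\{H<b\}$. By Lemma 2.1(i), their Euclidean radii are at most $L$ when $t\le2$.

We record a sufficient condition for the middle inequality in (5). Suppose that $\|a_j\|\le R$, that $w$ satisfies the hypotheses of Lemma 4.1, and that $b\le2M\alpha$. Then

$$\psi^{-1}(b)\le2M\psi^{-1}(\alpha)\le4M^{3/2}R\,|w[j]|=\tfrac L2|w[j]|.\tag{6}$$

We claim that on $\mathcal E_1\cup\mathcal E_2$,

$$a_j\in O^{j,k}_\lambda\setminus O^{j,k}_{1/\lambda}\quad\text{for some }j\text{ and some }1\le k<M.\tag{7}$$

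*The event $\mathcal E_1$.* Take $\hat u$ and $j$ from its definition, and let $k=\|\hat u\|_0$. Then $\Psi(\hat u)>0$, so $k<M$. Also

$$\Psi(\hat u)\le b<(1+\kappa)\Psi(\hat u)\le2M\beta .$$

By (6) with $\alpha=\beta$, the vector $w=\hat u$ shows that $a_j\in O^{j,k}_\lambda$. If $a_j\in O^{j,k}_{1/\lambda}$, some $w$ with $\|w\|_0\le k$ has $\Psi(w)<b/\lambda<\Psi(\hat u)$. This contradicts the optimality of $\hat u$.

*The event $\mathcal E_2$.* Take $j\in\sigma(u)\setminus\sigma(\hat u)$ and $k=\|u\|_0$. Then $c_j=\mathcal F^*$. The failure of (2) gives $(1-\kappa)\Psi(u)<b$. Hence $0<b\le M\beta$ and $k<M$.

Let $w$ minimize $\Psi$ on $K_{\sigma(u)}$. The failure of (2) also gives

$$\Psi(w)+k\beta\le\mathcal F_d(u)<\mathcal F^*+\kappa\Psi(\hat u)\le\mathcal F^*+\beta/2 .$$

On the other hand, $\Psi(w-w[j]e_j)+(k-1)\beta\ge\mathcal F^*$. So Lemma 4.1 and (6) apply to $w$ with $\alpha=\beta/2$. Moreover, $H(r(w)/\lambda)\le(1-\kappa)\Psi(u)<b$. Thus $a_j\in O^{j,k}_\lambda$. Membership in $O^{j,k}_{1/\lambda}$ would give $\mathcal F^*<c_j$, which is false. This proves (7).

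*Summation.* Fix $k$ and put

$$n_+=\sum_j\mathbb P(a_j\in O^{j,k}_\lambda),\qquad n_-=\sum_j\mathbb P(a_j\in O^{j,k}_{1/\lambda}).$$

Since $a_j\in O^{j,k}_{1/\lambda}$ implies $\mathcal F^*<c_j$, (4) gives $n_-\le M$.

Let $\Lambda=\sqrt M+\sqrt{2\log N}$. The tail bound $\mathbb P(\|g_j\|>\sqrt M+t)\le e^{-t^2/2}$ gives $\sum_j\mathbb E(\|g_j\|-\Lambda)_+\le1$. Apply Lemma 5.1 conditionally, then sum over $j$. With $\zeta=4\kappa(M+L\Lambda/\tau)$, we get

$$n_+-n_-\le4\kappa\Big[\Big(M+\frac{L\Lambda}\tau\Big)n_++\frac L\tau\Big]\le\zeta(n_++1).$$

If $\zeta\le1/2$, it follows that $n_+-n_-\le2\zeta(M+1)$. Summing over $k$ and using (7) yields

$$\mathbb P(\mathcal E_1\cup\mathcal E_2)\le2\zeta M^2 .$$

For $\zeta>1/2$ this bound is trivial. Finally, $\Lambda$ is at most a constant multiple of $\sqrt{M\log N}$. □

### 5.3 Growth on the Optimal Support

We now move one column in the direction of $d$. Along this line, the reciprocal of the best $k$-sparse loss turns out to be convex. A nearly optimal vector far from $\hat u$ forces this convex function to bend sharply. The next lemma, proved in the Appendix by the usual covering argument for maximal inequalities, shows that such bending is rare.

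**Lemma 5.2** *Let $W:\mathbb R\to(0,\infty)$ be convex, $D>0$ and $0<\kappa\le2^{-10}$. Put $y=W'/W$. Let $Z$ be the set of differentiability points $s$ for which there are $U\ge D$, $\eta\in(0,1]$ and $x\in\mathbb R$ with*

$$|y(s)|\le2U,\qquad|x-y(s)|\ge\frac{\eta U}2,\qquad W(s+h)\ge W(s)(1-\kappa\eta^2+xh)\ \text{ for all }h.$$

*Then $Z\cap J$ has outer measure at most $6000\,\kappa(|J|+1/D)$ for every bounded interval $J$.*

**Proposition 5.2** *$\mathbb P(\mathcal E_3\setminus\mathcal E_1)\le6000\,\kappa M^2\big(1+2M^{3/2}R\sqrt{2\log(2N)}/\tau\big)$.*

*Proof* *A convex function.* Fix $j$ and $1\le k<M$. Put $\xi_j=\langle g_j,d\rangle/\|d\|$ and $s=\tau\xi_j/\|d\|$. Condition on the other columns and on the part of $g_j$ orthogonal to $d$. The matrix is then $A(s)=A(0)+s\,de_j^T$. The vector $d$ and any $k$ of its columns are linearly independent, a property that does not depend on $s$. So we may define the positive finite function

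$$W(s)=1\big/\min\{H(A(s)u-d):\|u\|_0\le k\}.$$

For $(w,t)\neq0$ with $\|w\|_0\le k$, put $q=A(0)w-td\ne0$. Then

$$A(s)w-(t+sw[j])d=q .$$

If $t+sw[j]\ne0$, the vector $w/(t+sw[j])$ therefore has residual $q/(t+sw[j])$. Every $u$ with $\|u\|_0\le k$ arises in this way, from $w=u$ and $t=1-su[j]$. Consequently

$$W(s)=\sup_{(w,t)}f_q(t+sw[j]),$$

and $W$ is convex by Lemma 2.1(iv). Moreover, for $\|u\|_0\le k$ and all $h$,

$$W(s+h)\ge f_{r(u)}(1+hu[j])\ge\frac1{\Psi(u)}+h\,\frac{u[j]\,Q(r(u))}{\Psi(u)^2},\tag{8}$$

where $r$ and $\Psi$ are computed with $A(s)$. Let $Z_{j,k}$ be the set of Lemma 5.2 for this $W$, with $D$ as in Lemma 4.2. Almost surely, $W$ is differentiable at the random point $s$.

*A failure of growth places $s$ in some $Z_{j,k}$.* Let $\hat u$ and $u$ be as in $\mathcal E_3$. Put $\hat\Psi=\Psi(\hat u)$, $k=\|\hat u\|_0$ and $U=\|\hat u\|_\infty$. Then $\hat\Psi>0$, $1\le k<M$ and $U\ge D$. By convexity of $\Psi$, we can move $u$ towards $\hat u$ and assume that $u\in K_{\sigma(\hat u)}$ satisfies

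$$\|u-\hat u\|_\infty=\eta U,\quad 0<\eta\le1,\qquad\Psi(u)=(1+\varepsilon)\hat\Psi,\quad0\le\varepsilon<\kappa\eta^2 .$$

Choose $j$ with $|u[j]-\hat u[j]|=\eta U$, and define

$$\hat p=\frac{Q(r(\hat u))}{\hat\Psi}\in[1,2],\qquad p=\frac{Q(r(u))}{(1+\varepsilon)^2\hat\Psi}.$$

We have $W(s)=1/\hat\Psi$. Applied to $\hat u$, (8) gives a tangent line, so $y(s)=\hat u[j]\hat p$ and $|y(s)|\le2U$. Applied to $u$, it gives

$$W(s+h)\ge W(s)(1-\kappa\eta^2+xh),\qquad x=u[j]p .$$

It remains to compare the two slopes. Since $\nabla\Psi(\hat u)$ is orthogonal to $K_{\sigma(\hat u)}$, Lemma 2.1(ii) and (iii) give

$$\tfrac\gamma2\|\nabla H(r(u))-\nabla H(r(\hat u))\|^2\le\varepsilon\hat\Psi,\qquad\tfrac\gamma2\|\nabla H(r(\hat u))\|^2\le\hat\Psi .$$

The identity $Q=H+\frac\gamma2\|\nabla H\|^2$ then yields

$$|Q(r(u))-Q(r(\hat u))|\le(2\varepsilon+2\sqrt\varepsilon)\hat\Psi\le4\sqrt\varepsilon\,\hat\Psi .$$

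Thus $|p-\hat p|\le4\sqrt\varepsilon+4\varepsilon\le8\sqrt\kappa\,\eta$. Since $|u[j]|\le2U$,

$$|x-y(s)|\ge\hat p\,|u[j]-\hat u[j]|-|u[j]|\,|p-\hat p|\ge\eta U(1-16\sqrt\kappa)\ge\eta U/2 .$$

Hence $s\in Z_{j,k}$. Outside $\mathcal E_1$ we also have $\mathcal F^*<c_j$.

*Summation.* Under the same conditioning, let $\mathcal J_j$ be the set of $s$ for which $\mathcal F^*<c_j$. If $s\in\mathcal J_j$, some $w$ with $w[j]\ne0$ has value below $c_j$. When $hw[j]>0$, the vector $w/(1+hw[j])$ has the same support, and its residual under $A(s+h)$ is $r(w)/(1+hw[j])$. So $s+h\in\mathcal J_j$. It follows that $\mathcal J_j$ is a union of at most two disjoint half-lines.

Let $J$ be one of them, and let $\varphi$ be the density of $s$. Apply Lemma 5.2 to the intervals $J\cap\{\varphi>t\}$ and integrate over $0<t<\sup_J\varphi$. This gives

$$\mathbb P(s\in Z_{j,k}\cap J)\le6000\,\kappa\Big(\mathbb P(s\in J)+\frac{\sup_J\varphi}D\Big).$$

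Because $J$ is a half-line,

$$\sup_J\varphi\le\int_J|\varphi'|=\frac{\|d\|}\tau\,\mathbb E\big[\mathbf 1\{s\in J\}|\xi_j|\big].$$

Removing the conditioning and summing over $j$ and $k$, we obtain

$$\mathbb P(\mathcal E_3\setminus\mathcal E_1)\le6000\,\kappa M\;\mathbb E\sum_j\mathbf 1\{\mathcal F^*<c_j\}\Big(1+\frac{2M^{3/2}R}\tau|\xi_j|\Big).$$

Now use (4) and $\mathbb E\max_j|\xi_j|\le\sqrt{2\log(2N)}$. □

*Proof of Theorem 5.1* Propositions 5.1 and 5.2 give (3). Let $\kappa\downarrow0$ and then $R\to\infty$ in these propositions. Almost surely, there is then a $\kappa>0$ for which every global minimizer is $\kappa$-strict and the inequality defining $\mathcal E_1$ never holds.

If $\mathcal F^*<M\beta$, all global minimizers have positive loss, and (2) gives uniqueness.

If $\mathcal F^*=M\beta$, then $c_j=\mathcal F^*$ for every $j$, because some interpolant omits $j$. A nonzero global minimizer with positive loss would satisfy the inequality defining $\mathcal E_1$. So there is none, and (b) follows. □

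### 5.4 Sharpness and the Size of the Entries

The exponent $2$ in (2) cannot be lowered, by the upper bound in Lemma 2.1(iii). The next result shows that the factor $\kappa\sqrt{\log N}/\tau$ in (3) is optimal for each fixed $M$.

**Proposition 5.3** *Let $\gamma=1$, $\beta=1/4$, $d=e_1$ and $R=2$. Let every column of $\bar A$ equal $\cos(\pi/6)e_1+\sin(\pi/6)e_2$. Fix $t>0$ and put $\kappa=t\tau$. As $\tau\to0$, the lower limit of the probability in (3) is at least $c\min\{1,t\sqrt{\log N}\}$, where $c>0$ is absolute.*

*Proof* For fixed $G$, the angle between $a_j$ and $d$ is $\theta_j=\pi/6+\tau\chi_j+O(\tau^2)$, where the $\chi_j$ are independent standard Gaussian variables. The least-squares residual on the support $\{j\}$ has norm at most $\gamma$. So it is also optimal for the Huber loss, with loss $\frac12\sin^2\theta_j$.

These supports have optimal values tending to $3/8$, while all others have value at least $1/2$. The ratio of the two smallest single-column losses is $1+2\sqrt3\,\tau Y+O(\tau^2)$, where $Y$ is the gap between the two smallest $\chi_j$. By Fatou's lemma, the lower limit is at least $\mathbb P(2\sqrt3\,Y<t)$.

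By symmetry, $Y$ has the law of the gap between the two largest $\chi_j$. Let $\bar\Phi$ be the Gaussian tail function and $\mu=-\bar\Phi'/\bar\Phi$ its increasing hazard rate. Define $q$ by $\bar\Phi(q)=1/N$. Then $\mu(q)\ge c'\sqrt{\log N}$ for an absolute $c'>0$.

The second largest $\chi_j$ exceeds $q$ with probability bounded below by an absolute constant. Given that it equals $x\ge q$, the probability that $Y\ge h$ is $\bar\Phi(x+h)/\bar\Phi(x)\le e^{-h\mu(q)}$. Taking $h=t/(2\sqrt3)$ proves the claim. □

The bound on the nonzero entries in [1, Theorem 6.1] vanishes as $\beta\to0$. For perturbed matrices there is a bound that does not involve $\beta$.

**Proposition 5.4** *Let $0<\eta\le1$. Outside an event of probability at most $N\eta R/\tau$, the following holds. If $\max_j\|a_j\|\le R$ and $\mathcal F^*<M\beta$, then the global minimizer satisfies*

$$|\hat u[j]|\ge\eta\|\hat u\|_\infty\ge\frac{\eta\|d\|}{2M^{3/2}R}\qquad\text{for all }j\in\sigma(\hat u).$$

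*Proof* By Theorem 5.1, we may assume that $\hat u$ is unique. Fix $j$. For $i\ne j$, write $a_i=a_i^0+\theta_ia_j$ with $a_i^0\perp a_j$. Condition on $a_j$ and on all $a_i^0$. The $\theta_i$ are then independent Gaussian variables with standard deviation $\tau/\|a_j\|$.

Change variables by $w[j]=u[j]+\sum_{i\ne j}\theta_iu[i]$ and $w[i]=u[i]$ for $i\neq j$. The function

$$\Gamma(w)=H\Big(w[j]a_j+\sum_{i\ne j}w[i]a_i^0-d\Big)+\beta\,|\sigma(w)\cup\{j\}|$$

does not depend on the $\theta_i$. It satisfies $\Gamma(w)\ge\mathcal F_d(u)$, with equality when $u[j]\ne0$. So if $j\in\sigma(\hat u)$, then $\Gamma$ has a unique minimizer $w^*$, which is the image of $\hat u$. In particular,

$$\hat u[j]=w^*[j]-\sum_{i\ne j}\theta_iw^*[i].$$

If $|\hat u[j]|<\eta\|\hat u\|_\infty$, then $\|\hat u\|_\infty=m:=\max_{i\ne j}|w^*[i]|>0$. The right side above is Gaussian with standard deviation at least $\tau m/R$. It therefore lies in $(-\eta m,\eta m)$ with probability at most $\eta R/\tau$. Sum over $j$ and apply Lemma 4.2. □

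## 6 Connection to Other Loss Functions

Since (3) involves neither $\beta$ nor $\gamma$, it survives both limits of the Huber loss.

**Corollary 6.1** *Replace $\Psi(u)$ by $\|Au-d\|^2$ or by $\|Au-d\|_1$, both in $\mathcal F_d$ and in (2). The probability that $\max_j\|a_j\|\le R$ and no global minimizer is $\kappa$-strict is at most the right side of (3). Almost surely, the global minimizer is unique if $\mathcal F^*<M\beta$.*

*Proof* For least squares, take $\gamma_n=n$ and $\beta_n=\beta/(2n)$, and multiply the objective by $2n$. This scaling preserves (2). For absolute deviations, take $\gamma_n=1/n$ and $\beta_n=\beta$. In both cases the losses converge locally uniformly to the required loss.

By Fatou's lemma, the probability that the event in (3) occurs for all large $n$ obeys the same bound. Suppose that this does not happen and that $\max_j\|a_j\|\le R$. Then, along a subsequence, there are $\kappa$-strict global minimizers $\hat u_n$ with a common support, whose columns are independent.

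The inequality $\psi(\|r(\hat u_n)\|)\le H(d)$, with threshold $\gamma_n$, bounds their residuals uniformly in $n$. So the $\hat u_n$ are bounded. By Lemma 4.1, their nonzero entries are at least $\sqrt\beta/R$ in absolute value in the first case, and at least $\beta/(\sqrt MR)$ in the second.

A limit point therefore has the same support, and (2) passes to the limit. This also shows that the limit point is a global minimizer. Uniqueness follows as in Theorem 5.1(a). □

## 7 Conclusions

All global minimizers of the $\ell_0$-regularized Huber loss are strict, for all data and penalties, exactly when the matrix is not flat. A small Gaussian perturbation of any matrix gives much more. Outside the interpolation regime, the global minimizer is almost surely unique, and with high probability it satisfies a global growth inequality whose constant is independent of the data and of both tuning parameters.

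For fixed $M$, the failure probability has the optimal dependence on the margin, the noise level and the number of columns. We do not claim that the factor $M^4$ is optimal, and its correct power remains open.

## Appendix

*Proof of Lemma 2.1* (i) The function $x\mapsto\psi(\sqrt x)$ is concave and vanishes at zero, so it is subadditive. This gives $H(r)\ge\psi(\|r\|)$. The other two claims follow from the convexity of $H$ and the concavity of $\psi^{-1}$, both of which vanish at zero.

(ii) On each piece of $\psi$, one checks that $t\psi'(t)=\psi(t)+\frac\gamma2\psi'(t)^2\le2\psi(t)$. Since $|\psi'(t)|$ is nondecreasing in $|t|$, Chebyshev's sum inequality gives

$$\|\nabla H(r)\|^2\|r\|^2\le M\sum_i\psi'(r[i])^2r[i]^2\le M\,Q(r)^2 .$$

(iii) These are the standard inequalities for a convex function with a $1/\gamma$-Lipschitz gradient.

(iv) For $\lambda>0$, let $h(\lambda)=H(\lambda r)$. This function is $C^1$. On each of finitely many intervals it equals $a\lambda^2+b\lambda-c$ with $a,b,c\ge0$. With $p=\lambda h'$, we have $p-h=a\lambda^2+c$, so $\lambda^2h''\le2(p-h)$. Hence, on each interval,

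$$h^3\Big(\frac{\lambda^2h'}{h^2}\Big)'=(2p+\lambda^2h'')h-2p^2\le-2(p-h)^2\le0 .$$

Now $f_r'(t)$ equals $\lambda^2h'/h^2$ at $\lambda=1/t$. So $f_r'$ is positive and nondecreasing on $(0,\infty)$, and it has the stated value at $1$. Since $f_r$ is even and continuous at zero, it is convex on $\mathbb R$. □

*Proof of Lemma 5.1* The set $O_{t_1}$ is the union of countably many of its balls. By monotone convergence, it suffices to treat finite families.

Assign each $x\in O_{t_1}$ to the first index that minimizes $\|x-x_i\|_*-t_1\ell_i$. This partitions $O_{t_1}$ into sets $P_i$, each contained in its own ball. If $x\in P_i$ moves towards $x_i$, the $i$th expression decreases by the distance moved in the norm $\|\cdot\|_*$, and no other expression decreases by more. Thus

$$P_i^\theta:=x_i+\theta(P_i-x_i)\subseteq P_i\qquad(0<\theta\le1).$$

In particular, the sets $P_i^{t_0/t_1}$ are disjoint subsets of $O_{t_0}$.

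Let $\varphi$ be the density of $X$. Then $\mathbb P(X\in P_i^\theta)=\int_{P_i}\theta^M\varphi(x_i+\theta(x-x_i))\,dx$. Differentiating gives

$$\frac d{d\theta}\mathbb P(X\in P_i^\theta)=\frac1\theta\int_{P_i^\theta}\big(M\varphi(x)+\langle\nabla\varphi(x),x-x_i\rangle\big)dx\le\frac1\theta\int_{P_i}\Big(M+\frac{L\|x-m\|}{\tau^2}\Big)\varphi(x)\,dx .$$

Sum over $i$ and integrate over $t_0/t_1\le\theta\le1$. □

*Proof of Lemma 5.2* On the differentiability points of $W$, define

$$\Theta(t)=\arctan(y(t)/D)+Dt .$$

This function is nondecreasing. For smooth $W$, this follows from $y'=W''/W-y^2\ge-y^2$. The general case follows by mollification, since the mollified derivatives converge at each differentiability point.

Let $s\in Z$, with associated $U,\eta,x$. Choose $h$ with the sign of $x-y(s)$ and with $|h|=8\kappa\eta/U\le1/D$. Then $W(s+h)/W(s)\ge1+z$, where

$$z=y(s)h+3\kappa\eta^2,\qquad|z|\le19\kappa\eta .$$

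Using $\log(1+z)\ge z-z^2$ and $361\kappa\le1$, we obtain

$$\int_s^{s+h}\big(y(t)-y(s)\big)\,dt\ge2\kappa\eta^2=|h|\,\frac{\eta U}4 .$$

So there is a differentiability point $s'$ strictly between $s$ and $s+h$ with $\operatorname{sgn}(h)\,(y(s')-y(s))\ge\eta U/4$.

For $|v|\le9U/4$, the derivative of $v\mapsto\arctan(v/D)$ is at least $16D/(97U^2)$. Since $s'-s$ has the sign of $h$,

$$|\Theta(s')-\Theta(s)|\ge\frac{\eta D}{25U}\ge\frac D{200\kappa}\,|s'-s| .$$

Thus every point of $Z\cap J$ is an endpoint of a closed interval, of length at most $1/D$, on which $\Theta$ increases at an average rate of at least $D/(200\kappa)$. By the Vitali covering lemma, there is a disjoint subfamily of these intervals whose fivefold enlargements cover $Z\cap J$.

The total increase of $\Theta$ on this subfamily is at most $\pi+D|J|+2$. The outer measure of $Z\cap J$ is therefore at most

$$\frac{1000\kappa}D\,(\pi+2+D|J|)\le6000\,\kappa\Big(|J|+\frac1D\Big).\qquad\square$$
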